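# Nearly tight query lower bounds for the minimum submodular cost non-submodular cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Yang and Wang (2023) bounded the greedy ratio for covering a monotone potential of DR ratio $\xi$ at a submodular cost of total curvature $\alpha$. We ask how much better any algorithm can do in the value oracle model. For integer-valued potentials with singleton values at most $\delta$, the greedy ratio is at most $\frac{1}{1-\alpha}\cdot\frac{H(\delta)}{\xi}$, where $H(\delta)$ is the $\delta$-th harmonic number. We prove that for all fixed $\delta$, $0<\xi\le 1/2$ and $\alpha<1$, achieving the ratio $\frac{1}{1-\alpha}\big(\frac{H(\delta)}{\xi}-C\big)$ takes exponentially many queries. Here $C$ is a large absolute constant, independent of all three parameters. For $1/2<\xi<1$ the same holds with $C+2\ln\frac1{1-\xi}$ in place of $C$. For real-valued potentials, we show that the data-dependent guarantees of Shi, Yang and Wang are exactly optimal among algorithms making subexponentially many queries.

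**Keywords** Greedy algorithm · Non-submodular cover · DR ratio · Total curvature · Query complexity

## 1 Introduction

Let $V$ be a set of $n$ elements. We are given a normalized monotone *potential* $f:2^V\to\mathbb R_+$ and a normalized monotone submodular *cost* $c:2^V\to\mathbb R_+$, and the problem is

$$\min\ c(A)\qquad\text{s.t. } f(A)=f(V).$$

Suppose that $f$ is integer-valued with singleton values at most $\delta$. For submodular $f$ and linear $c$, Wolsey (1982) showed that the greedy algorithm has ratio $H(\delta)$. Wan et al. (2010) treated submodular costs, and Shi et al. (2021) treated non-submodular potentials. Shi et al. (2023) allowed both and obtained the ratio $\frac{H(f(V))}{\xi(1-\alpha)}$, where $\xi$ is the DR ratio of $f$ and $\alpha$ is the total curvature of $c$. For real-valued potentials they replaced the harmonic number by $1+\ln\lambda$, where $\lambda$ is read from the greedy run.

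The known lower bounds concern one factor at a time. Set cover is NP-hard to approximate within $(1-\varepsilon)\ln f(V)$ (Dinur and Steurer 2014), and within $\ln\delta-O(\ln\ln\delta)$ for fixed $\delta$ (Trevisan 2001). Local search does improve on $H(\delta)$ for set cover (Duh and Fürer 1997; Gupta et al. 2023). Iyer and Bilmes (2013) showed that the factor $1/(1-\alpha)$ is necessary with polynomially many queries.

The closest work on the factor $1/\xi$ is that of Harshaw et al. (2019). They proved that $1-e^{-\xi}$ is optimal for cardinality-constrained maximization, using real-valued functions of DR ratio at least $\xi$. We know of no earlier covering lower bound that combines the three factors, or that approaches $H(\delta)/\xi$ for fixed $\delta\ge2$ as $\xi\to0$.

Our results are as follows. All parameters are fixed as $n$ grows.

- For integer-valued potentials, the greedy ratio is at most $\frac{H(\delta)}{\xi(1-\alpha)}$ (Theorem 1). This is a routine adaptation of the classical charging argument and serves as our benchmark.
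- Our main result is that, for $\xi\le1/2$, subexponentially many value queries cannot lower the factor $H(\delta)/\xi$ by more than an absolute constant. For $1/2<\xi<1$ the possible saving is $O(1+\log\frac1{1-\xi})$ (Theorem 2).
- For real-valued potentials, subexponentially many value queries cannot lower $\frac{1+\ln\lambda}{\xi(1-\alpha)}$ by any positive constant (Theorem 3). This includes the submodular case.

Section 2 explains the main obstacle, and Sect. 3 gives definitions and two lemmata. Sections 4 and 5 treat integer-valued and fraction-valued potentials. Section 6 lists open problems.

## 2 Motivation

This section is informal and is not used in the proofs.

### 2.1 The obstacle of integrality

The standard way to prove a query lower bound is to hide a good solution among decoys that look the same on typical queries (Nemhauser and Wolsey 1978). As hidden elements are added, the uncovered value falls, and the marginal gains of the decoys must fall with it. Real-valued gains can simply shrink in proportion.

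Integer gains cannot. A gain is either zero or at least one, and a positive DR ratio forces a zero gain to remain zero. Our construction with interchangeable decoys (Sect. 4.2) pays for this. For $\delta=2$ and $\xi=1/r$ it gives $4r/3$, against the greedy bound $3r/2$.

### 2.2 Retiring the decoys in groups

To reduce this loss, we split the decoys into about $1/(100\xi)$ secret groups, which the hidden elements make useless at different times. The gain of a hidden element must stay below $1/\xi$ times its earlier gains, whichever decoys have been chosen. This becomes a scheduling problem for removing boxes from Young diagrams, which we solve with bounded total loss.

## 3 Preliminaries

Write $\Delta_vf(S)=f(S\cup\{v\})-f(S)$, $c(v)=c(\{v\})$ and $t_+=\max\{t,0\}$. A *polymatroid function* is a normalized monotone submodular function. Singleton costs are assumed positive. Both $f$ and $c$ are given by value oracles.

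**Definition 1** (Conforti and Cornuéjols 1984). The *total curvature* of $c$ is $1-\min_v\Delta_vc(V\setminus\{v\})/c(v)$.

If the curvature is at most $\alpha$, summing marginal costs gives $c(S)\ge(1-\alpha)\sum_{v\in S}c(v)$.

**Definition 2** (Shi et al. 2021). A monotone function $f$ has *DR ratio* at least $\xi$ if $\Delta_vf(S')\le\Delta_vf(S)/\xi$ whenever $S\subseteq S'\subseteq V\setminus\{v\}$.

**Definition 3.** A number $\rho$ is *hard* for a class of instances if every randomized algorithm that finds a $\rho$-approximate solution with probability at least $1/2$ on each instance makes $2^{\Omega(n)}$ queries in the worst case. The implied constant may depend on $\rho$ and on the class.

For a set function $P$, call $\nabla_vP(S)=P(S)-P(S\cup\{v\})$ the *decrement* of $v$ at $S$.

**Lemma 3.1.** *Let $P$ be non-increasing with $P(\varnothing)>0\ge P(V)$. Suppose that*

$$\nabla_vP(S')\le\nabla_vP(S)/\xi\qquad(S\subseteq S'\subseteq V\setminus\{v\}).\tag{1}$$

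*Then $f(S)=P(\varnothing)-P(S)_+$ is normalized and monotone, with DR ratio at least $\xi$. A set $S$ is feasible exactly when $P(S)\le0$.*

*Proof.* We have $\Delta_vf(S)=\min\{P(S)_+,\nabla_vP(S)\}$. The first term is non-increasing in $S$, and the second satisfies (1). The other claims are immediate. □

**Lemma 3.2.** *Suppose that for every large $n$ there are a random instance $(f,c)$ in a class and a fixed pair $(f_0,c_0)$, with $f(V)=f_0(V)$, such that:*

1. *each fixed $S$ satisfies $(f(S),c(S))=(f_0(S),c_0(S))$ with probability $1-2^{-\Omega(n)}$, uniformly in $S$;*
2. *every $S$ with $f_0(S)=f_0(V)$ satisfies $c_0(S)>\rho\cdot\mathrm{opt}(f,c)$ for every realization.*

*Then $\rho$ is hard for the class.*

*Proof.* Fix the random bits of an algorithm making at most $q$ queries, and run it on $(f_0,c_0)$. With probability at least $1-(q+1)2^{-\Omega(n)}$, the two pairs agree on all its queries and on its output. It then returns the same set on $(f,c)$, and this set is infeasible or too expensive. Averaging over the random bits proves the claim. □

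We use a cost function of the kind in Svitkina and Fleischer (2011) and Iyer and Bilmes (2013). For $T\subseteq V$ and positive integers $b\le M$, let

$$
\begin{aligned}
c_T(S)&=(1-\alpha)|S|+\alpha\min\big\{M,\ |S\setminus T|+\min\{b,|S\cap T|\}\big\},\\
c_0(S)&=(1-\alpha)|S|+\alpha\min\{M,|S|\}.
\end{aligned}\tag{2}
$$

The function $c_T$ is a polymatroid function with singleton values $1$ and curvature at most $\alpha$. It agrees with $c_0$ when $|S\cap T|\le b$.

Let $T$ be a uniformly random subset of prescribed size in a set of at least $4|T|M/b$ elements. For fixed $S$ with $|S|\le M$, the mean of $|S\cap T|$ is at most $b/4$. Hoeffding's inequality for sampling without replacement (Hoeffding 1963) gives

$$\Pr\big[|S\cap T|>b\big]\le\exp(-b^2/|T|).\tag{3}$$

## 4 Integer-valued potential functions

Let $\mathcal I(\delta,\xi,\alpha)$ be the class of instances in which $f$ is integer-valued, has singleton values at most $\delta$ and has DR ratio at least $\xi$, and $c$ has curvature at most $\alpha$. Put

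$$m_j=\lfloor j/\xi\rfloor,\qquad r=m_1,\qquad r_j=m_j-m_{j-1}\in\{r,r+1\},\qquad G=\sum_{j=1}^{\delta}\frac{r_j}{j}.$$

Summation by parts gives $G=\sum_{j<\delta}\frac{m_j}{j(j+1)}+\frac{m_\delta}{\delta}$. The coefficients of the $m_j$ sum to one, so

$$H(\delta)/\xi-1<G\le H(\delta)/\xi.\tag{4}$$

**Algorithm 1** (Greedy)

1. Set $A\leftarrow\varnothing$.
2. While $f(A)<f(V)$, add to $A$ an element $v$ maximizing $\Delta_vf(A)/c(v)$.
3. Return $A$.

Let $v_1,\dots,v_g$ be the chosen elements. Write $A_i=\{v_1,\dots,v_i\}$ and $\theta_i=c(v_i)/\Delta_{v_i}f(A_{i-1})$.

**Theorem 1.** *For $0<\xi\le1$ and $0\le\alpha<1$, Algorithm 1 has ratio at most $G/(1-\alpha)$ on $\mathcal I(\delta,\xi,\alpha)$.*

*Proof.* Let $A^*$ be optimal. For $t>0$, let $R(t)$ be the total gain of the steps with $\theta_i>t$. If $i$ is the first such step, then $R(t)\le f(V)-f(A_{i-1})$, and every $v$ satisfies $\Delta_vf(A_{i-1})\le c(v)/t$.

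By integrality and the DR ratio, the gain of $v$ on any superset of $A_{i-1}$ is at most $m_j$, where $j=\min\{\delta,\lfloor c(v)/t\rfloor\}$. Adding the elements of $A^*$ one at a time gives

$$R(t)\le\sum_{v\in A^*}\sum_{j=1}^{\delta}r_j\,\mathbf 1[t\le c(v)/j].$$

Hence $c(A_g)\le\sum_ic(v_i)=\int_0^\infty R(t)\,dt\le G\sum_{v\in A^*}c(v)\le\frac{G}{1-\alpha}c(A^*)$. □

**Theorem 2.** *Let $C=2\cdot10^6$. For every integer $\delta\ge1$, every $0<\xi<1$ and every $0\le\alpha<1$, the number*

$$\frac1{1-\alpha}\left(\frac{H(\delta)}{\xi}-C-2\ln\frac1{1-\xi}\right)$$

*is hard for $\mathcal I(\delta,\xi,\alpha)$ whenever it is positive. For $\xi\le1/2$ the logarithmic term can be omitted. For $\alpha=0$ the hard instances have $c(S)=|S|$.*

The proof uses three lemmata. The first turns a schedule into hard instances, and the other two construct schedules.

### 4.1 From schedules to hard instances

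Take non-negative integers $L_1,\dots,L_\delta$, and put $\ell_j=L_j+\dots+L_\delta$. Consider a diagram with $L_j$ rows of $j$ boxes for each $j$. The longest rows are on top, and rows are numbered from the top. The *class* of a row, and of its boxes, is its original length. Thus row $z$ has class

$$J(z)=|\{j:z\le\ell_j\}|,$$

which is zero for $z>\ell_1$.

A *schedule* removes all boxes from $B$ copies of this diagram in $K$ steps. Let $\mu_\beta(x,z)$ be the number of boxes left in row $z$ of copy $\beta$ after $x$ steps. For a vector $\mathbf y=(y_\beta)$ of non-negative integers, define

$$\Phi(x,\mathbf y)=\sum_\beta\sum_{z>y_\beta}\mu_\beta(x,z),\qquad d(x,\mathbf y)=\Phi(x-1,\mathbf y)-\Phi(x,\mathbf y).$$

So $d(x,\mathbf y)$ counts the boxes removed in step $x$, ignoring the first $y_\beta$ rows of each copy $\beta$. It is non-increasing in $\mathbf y$.

**Definition 4.** A schedule is *admissible with offset* $w\in\mathbb Z_{\ge0}$ if:

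- **(S1)** for $1\le j\le\delta$, each step removes at most $m_j-w$ boxes of classes at most $j$;
- **(S2)** $\mu_\beta(x,z')\le\mu_\beta(x,z)/\xi$ whenever $z'>z$;
- **(S3)** $w+d(x',\mathbf y)\le(w+d(x,\mathbf y))/\xi$ whenever $x'>x$.

Its *value* is $B\ell_1/K$. A *family* consists of admissible schedules with $L_j=\sigma u_j$ and $K=\sigma A$, one for each multiple $\sigma$ of some positive integer, where $u_j,A,B,w$ are fixed.

**Lemma 4.1.** *Suppose that a family of value $\Gamma>0$ satisfies either (i) $B=1$ and $w=0$, or (ii) $B\le r-1$ and every $u_j>0$. Then every $\rho<\Gamma/(1-\alpha)$ is hard for $\mathcal I(\delta,\xi,\alpha)$.*

*Proof.* Fix a small $\eta>0$ and put

$$b=\lceil\eta K\rceil,\qquad k=K+2b,\qquad M=B\ell_1.$$

Given a large $n$, take the largest permitted $\sigma$ with $4kM/b\le n$. Then $b$, $k$ and $M$ are all $\Theta(n)$. Choose a uniformly random $k$-set $T\subseteq V$ and use the cost $c_T$. For a set $S$, write $s=|S|$ and $a=|S\cap T|$. In each case we define an integer-valued $P$ and obtain $f$ from Lemma 3.1.

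**Case (i).** Set $x=(a-2b)_+$, $y=s-x$ and $P(S)=\Phi(x,y)$. Both $x$ and $y$ are non-decreasing in $S$, and $P(T)=0$.

An element outside $T$ has decrement $\mu_1(x,y+1)$, so it satisfies (1) by (S2). An element of $T$ has decrement $J(y+1)$ while $a<2b$, and $d(x+1,y)$ afterwards. It satisfies (1) by (S1) and (S3). Singleton values are at most $\delta$.

Call $S$ *typical* if $a\le b$. For typical $S$ we have $P(S)=P_0(s)$, where $P_0(s)=\sum_j(\ell_j-s)_+$.

**Case (ii): the function.** Here $r\ge2$. Take $\eta$ small enough that $L_j\ge4b$ for all $j$. Assign each element outside $T$ independently and uniformly to one of the $B$ copies, and let $y_\beta$ count the elements of $S$ assigned to copy $\beta$. Put

$$y_{\min}=\min_\beta y_\beta,\qquad D_j=\sum_\beta(\ell_j-y_\beta)_+,\qquad X_j=\sum_\beta(y_\beta-\ell_j)_+ .$$

Then $\Phi(0,\mathbf y)=\sum_jD_j$ and $D_j-X_j=B\ell_j-s+a$.

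The following correction terms conceal the assignment. For $2\le j\le\delta$ and $a\le2b$, let

$$E_j=\max\big\{0,\ \ 2b-a-B(y_{\min}-\ell_j)_+,\ \ 3b-a-(a-b)_+-X_j\big\}.\tag{5}$$

Define

$$P(S)=\begin{cases}\Phi(0,\mathbf y)-b-a+\sum_{j\ge2}E_j,&a\le2b,\\[2pt] \Phi(a-2b,\mathbf y)-3b-w(a-2b),&a\ge2b.\end{cases}$$

Every $E_j$ vanishes at $a=2b$, so the two formulas agree there. The function $P$ is non-increasing, $P(T)<0$, and every element has decrement $\delta$ at $\varnothing$.

**Case (ii): condition (1).** Consider first an element assigned to copy $\beta$, and suppose that $a<2b$. Adding it lowers each $E_j$ by at most $B$. If $E_j$ falls, a positive term of (5) falls, which requires $\ell_j\le y_\beta<\ell_j+3b$. This holds for at most one $j\ge2$, and only if $y_\beta<\ell_1$. The decrement therefore lies between $J(y_\beta+1)$ and $(B+1)J(y_\beta+1)$.

For $a\ge2b$, the decrement is $\mu_\beta(a-2b,y_\beta+1)\le J(y_\beta+1)$. Condition (1) now follows from $B+1\le1/\xi$ and (S2).

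Next consider an element of $T$. For $a<2b$, adding it lowers each positive $E_j$ by one or two. Its decrement thus lies in $[q,2q]$, where

$$q=1+|\{j\ge2:E_j>0\}|$$

is non-increasing in $S$. If $y_{\min}<\ell_j$, then $E_j\ge2b-a>0$. Hence $q\ge J(y_{\min}+1)$.

On a superset with parameters $a'\ge2b$ and $\mathbf y'$, the decrement is $w+d(a'-2b+1,\mathbf y')$. By (S1) this is at most $m_q\le q/\xi$. Since also $2\le1/\xi$, condition (1) holds when the smaller set has $a<2b$. When it has $a\ge2b$, condition (1) follows from (S3).

**Case (ii): typical sets.** Call $S$ *typical* if $a\le b$ and $\max_\beta y_\beta-y_{\min}\le b/B$. We claim that $P(S)_+=P_0(s)_+$ for typical $S$, where

$$P_0(s)=M-b-s+\sum_{j\ge2}(B\ell_j+3b-s)_+ .$$

For such $S$ we have $X_j\le B(y_{\min}-\ell_j)_++b$, so $E_j=(3b-a-X_j)_+$. If $D_j>0$, then $X_j\le b$ and $3b-a-X_j>0$. Whether or not $D_j$ is zero, it follows that

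$$D_j+E_j=(B\ell_j+3b-s)_+\qquad(j\ge2).$$

If $X_1=0$, then $D_1-a=M-s$ and $P(S)=P_0(s)$. If $X_1>0$, then $y_{\min}>\ell_1-b/B$, so $D_1<b$ and $s>M-b$. The terms with $j\ge2$ then vanish because $L_1\ge4b$, and both $P(S)$ and $P_0(s)$ are negative. This proves the claim.

**Conclusion in both cases.** A fixed set of size at most $M$ is typical with probability $1-2^{-\Omega(n)}$. This follows from (3) and, in case (ii), from Hoeffding's inequality for each $y_\beta$ conditional on $T$. On typical sets, $(f,c_T)$ agrees with $(f_0,c_0)$, where $f_0(S)=P_0(0)-P_0(|S|)_+$.

For a larger set, fix a subset of size $M$. If that subset is typical, monotonicity gives agreement on the larger set too, because $P_0(M)\le0$ and the minimum in (2) has reached $M$.

Finally, $P_0(s)>0$ for $s<M-b$, so every set feasible for $f_0$ has $c_0$-cost at least $M-b$. The feasible set $T$ costs at most $(1-\alpha)K+2b$. As $n\to\infty$, the quotient of these bounds tends to $\frac{\Gamma-\eta}{1-\alpha+2\eta}$, which exceeds $\rho$ for small $\eta$. Lemma 3.2 applies. □

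### 4.2 A schedule with one copy

Let $p=\lceil\xi/(1-\xi)\rceil$. Then $1+1/p\le1/\xi$ and $p\le1/(1-\xi)$, and $p=1$ when $\xi\le1/2$.

We use only classes at least $p$. The first $p$ boxes of all rows of a copy form its *spine*. Its other boxes of class $j$ form its *wing of class $j$*. Both of our schedules obey three rules in each copy:

- The spine is removed row by row from the bottom.
- A wing box is always taken from a longest remaining row of its class.
- Each wing is gone before the spine of its class is touched.

Thus the wing lengths within a class differ by at most one. Also, once the spine of a row has been touched, all lower rows are empty.

**Lemma 4.2.** *If $\delta\ge p$, there is a family with $B=1$, $w=0$ and positive value at least $G-(r+1)(9+\ln p)$.*

*Proof.* Put $t_{\delta+1}=1$. For $i=\delta,\dots,p$, define

$$u_i=\frac{r_it_{i+1}}{i-p+pr_i/m_i},\qquad t_i=t_{i+1}-\frac{pu_i}{m_i}.\tag{6}$$

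Then $(i-p)u_i=r_it_i$, so $0=t_p<\dots<t_{\delta+1}=1$. Let $u_i=0$ for $i<p$, and let $K=\sigma$, where $\sigma$ clears all denominators.

In each step $x$ with $\sigma t_i<x\le\sigma t_{i+1}$, remove $m_i$ spine boxes of class $i$ and $r_j$ wing boxes of every class $j>i$. By (6), this removes all boxes and respects the rules. Such a step removes $m_j$ boxes of classes at most $j$ if $j\ge i$, and none otherwise. This is (S1).

After $x$ steps, the mean wing length in class $j>p$ is $(j-p)(1-x/(\sigma t_j))_+$, which is non-decreasing in $j$. If a row has $\mu\ge p$ boxes left, every lower row therefore has at most $\mu+1\le\mu/\xi$ boxes. If it has fewer than $p$ boxes, all lower rows are empty. This is (S2).

For (S3), let $J=J(y+1)$. If row $y+1$ is empty after step $x$, then $d(x',y)=0$. Otherwise step $x$ removes spine boxes of some class $i\le J$, all in rows beyond $y$. If $i=J$, then $d(x,y)=m_J\ge J$. If $i<J$, then $J-1\ge p$ and $d(x,y)\ge m_{J-1}\ge J$. In either case,

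$$d(x',y)\le m_J\le d(x,y)/\xi.$$

It remains to estimate the value $\sum_iu_i$. Since $r_i\le m_i$, we have $u_i\ge r_it_{i+1}/i$ for $i\ge p$. Since $r_j/m_j\le2/j$, for $i\ge2p$ we have

$$1-t_{i+1}=\sum_{j>i}\frac{pu_j}{m_j}\le\sum_{j>i}\frac{2p}{j(j-p)}\le\frac{4p}{i}.$$

The final bound is trivial for $p\le i<2p$. Therefore

$$G-\sum_iu_i\le(r+1)\Big(H(p-1)+\sum_{i\ge p}\frac{4p}{i^2}\Big)\le(r+1)(9+\ln p).\qquad□$$

### 4.3 A schedule with many copies

**Lemma 4.3.** *If $r\ge150000$, there is a family with $B\le r-1$, $w=2$, every $u_j>0$, and value at least $G-40000$.*

*Proof.* Here $p=1$. Let $A=\lfloor r/100\rfloor\ge1500$, and index the copies by $\beta=131,\dots,A$. Thus $B=A-130$.

**Parameters.** Put $\gamma_2=7/8$ and $\gamma_{i+1}=\gamma_i(1-\frac1{2i})$ for $i\ge2$. The sequence $\sqrt i\,\gamma_{i+1}$ is increasing, because $i(1-\frac1{2i})^2>i-1$. For $i\ge2$ we obtain

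$$\gamma_{i+1}\ge\frac7{8\sqrt i},\qquad \frac1{\gamma_{i+1}}-\frac1{\gamma_i}=\frac1{2i\gamma_{i+1}}\le\frac8{21}.\tag{7}$$

Also $\gamma_i/i=2(\gamma_i-\gamma_{i+1})$, so $\sum_{i\ge2}\gamma_i/i\le7/4$.

Let $Q_i=\lceil3r/\gamma_{i+1}\rceil\le4r\sqrt i$. Set $q_i=0$ for $i\le25$ and $q_i=Q_i-Q_{i-1}$ for $i\ge26$. By (7), $0\le q_i\le r/2$. Define

$$s_1=r-2,\qquad Bs_i=r_i(A-131\gamma_i)-22q_i\quad(i\ge2).\tag{8}$$

Since $B\ge1370$ and $131\gamma_i\le130$,

$$0.99\,r_i\le s_i\le1.1\,r\qquad(i\ge2).\tag{9}$$

Take $u_i=s_i/i$ and $K=\sigma A$, where $\sigma$ clears the denominators of $u_1,\dots,u_\delta$ and $\gamma_2,\dots,\gamma_{\delta+1}$. We use a clock that runs *down* from $A$ to $0$, with each step lasting $1/\sigma$. The *time* of a step is the clock value at its midpoint.

**Spines.** In copy $\beta$, remove the class-1 spine at times in $(\beta-1,\beta)$, taking $r-2$ boxes per step. For $i\ge2$, remove the class-$i$ spine at times in $(\beta\gamma_{i+1},\beta\gamma_i)$. Each of these steps takes the floor or the ceiling of the required average

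$$v_{\beta i}=\frac{2s_i}{\beta\gamma_i}.$$

The order is correct because $\beta\gamma_2\le\beta-1$. At a time $t$ in this window, (9) gives $198\le v_{\beta i}\le2.2r/t$.

Let $e_i(t)$ be the number of class-$i$ spine boxes removed from all copies in the step at time $t$. For $i\ge2$, the copies involved satisfy $t/\gamma_i<\beta<t/\gamma_{i+1}$. By (7) there are at most $1+8t/21$ of them. Hence

$$e_i(t)\le B+\frac{2.2r}{t}\Big(1+\frac{8t}{21}\Big)\le0.95r\qquad(t>22,\ i\ge2).\tag{10}$$

At times $t<22$, all spines of classes at most $25$ are gone, since $131\gamma_{26}>22$. At most $t/\gamma_{j+1}$ copies still have spine boxes of classes at most $j$. Hence

$$\sum_{i\le j}e_i(t)\le\frac t{\gamma_{j+1}}\Big(\frac{2.2r}t+1\Big)\le Q_j\qquad(t<22,\ j\ge26).\tag{11}$$

**Wings.** Fix $i\ge2$. The class-$i$ wing of copy $\beta$ must be gone by its *deadline* $\beta\gamma_i$. Give the wings of class $i$ a joint budget of $r_i-e_i(t)$ boxes in a step at time $t>22$, and $r_i-q_i$ boxes in a step at time $t<22$.

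From each wing, set aside four boxes for each step before its deadline, and remove them in that step. We call these removals *compulsory*. They fit in the budget, which is at least $0.05r\ge4B$. They also fit in the wing, which has at least $\sigma s_i/2\ge4\sigma A$ boxes.

Spend the remaining budget on the other wing boxes, serving the largest $\beta$ first. Before the deadline of copy $\beta$, class-$i$ spine boxes are removed only from copies with larger index. That deadline is therefore met provided

$$(A-\beta+1)s_i+4A(\beta-131)+22q_i\le r_i(A-\beta\gamma_i).\tag{12}$$

Indeed, after multiplication by $\sigma$, the three terms on the left cover all class-$i$ boxes of copies $\beta,\dots,A$, the compulsory removals from the other copies, and the budget reduction at times below $22$.

For $\beta=131$, inequality (12) is the equality (8). Raising $\beta$ by one lowers the left side by $s_i-4A\ge0.95r_i$, and the right side by at most $7r_i/8$. So all deadlines are met.

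**Verification of (S1).** At a time $t>22$, class 1 loses at most $r_1-2$ boxes, and each class $i\ge2$ loses at most $r_i$. At a time $t<22$, the classes up to $25$ are empty. For $j\ge26$, (11) shows that the classes up to $j$ lose at most

$$Q_j+\sum_{i=26}^{j}(r_i-q_i)=m_j-m_{25}+Q_{25}\le m_j-5r\le m_j-2$$

boxes.

**Verification of (S2).** Take rows $z<z'$ of one copy, with classes $i\ge i'$ and current lengths $\mu,\mu'$. If $\mu=0$, then $\mu'=0$. If $i'\le1$, then $\mu'\le1$. We may thus assume that $\mu\ge1$ and $i'\ge2$.

Let $\tau\ge0$ be the number of steps left before the deadline of the class-$i$ wing. The class-$i'$ wing is also gone within $\tau$ steps. The mean wing lengths of the two classes therefore satisfy

$$\omega_i\ge4\tau/L_i,\qquad \omega_{i'}\le(r+1)\tau/L_{i'}.$$

By (9), $L_{i'}\ge0.9L_i$, so $\omega_{i'}\le r\omega_i/2$. Since $\mu\ge1+\lfloor\omega_i\rfloor$, we get

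$$\mu'\le2+\omega_{i'}\le(2+r/2)\mu\le\mu/\xi.$$

**Verification of (S3).** Fix $\mathbf y$ and $x<x'$. Let $d_\beta(x)$ be the contribution of copy $\beta$ to $d(x,\mathbf y)$. By (S1), the offset and all copies with $J(y_\beta+1)\le2$ together contribute at most $m_2\le w/\xi$ to $w+d(x',\mathbf y)$. It therefore suffices to prove $d_\beta(x')\le d_\beta(x)/\xi$ for each copy with $J:=J(y_\beta+1)\ge3$.

If row $y_\beta+1$ is empty after step $x$, then $d_\beta(x')=0$. If step $x$ has time greater than $\beta\gamma_2$, the compulsory removals in classes $2,\dots,J-1$ give $d_\beta(x)\ge4(J-2)\ge J$. This suffices, since $d_\beta(x')\le m_J$.

In the remaining case, step $x$ removes spine boxes of some class $i\in[2,J]$ from this copy, all in rows beyond $y_\beta$. Write $v=v_{\beta i}$. Counting also the compulsory removals in classes $i+1,\dots,J-1$, we have

$$d_\beta(x)\ge v-1+4(J-i-1)\ge v/2+4(J-i).$$

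For $i\le i'\le J$, (7) and (9) give

$$v_{\beta i'}\le\frac{2s_{i'}}\beta\Big(\frac1{\gamma_i}+J-i\Big)\le2v+r(J-i).$$

Only the wings of classes $i+1,\dots,J$ can contribute at step $x'$, each at most $r+1$ boxes. Therefore

$$d_\beta(x')\le2v+1+(2r+1)(J-i)\le r\,d_\beta(x)\le d_\beta(x)/\xi.$$

**The value.** Summation by parts gives

$$\sum_{i\ge26}\frac{q_i}i\le\sum_{i\ge26}\frac{Q_i}{i(i+1)}\le4r\sum_{i\ge26}i^{-3/2}\le1.6r.$$

Using (8) and $(r+1)/A\le101$, we conclude that

$$
\begin{aligned}
G-\frac BA\sum_{i=1}^{\delta}\frac{s_i}i
&\le2+\frac{130r}A+\frac1A\sum_{i\ge2}\frac{131r_i\gamma_i+22q_i}i\\
&\le2+101\Big(130+131\cdot\tfrac74+22\cdot1.6\Big)<40000.\qquad□
\end{aligned}
$$

*Proof of Theorem 2.* If $r\ge150000$, combine Lemmas 4.1 and 4.3 with (4).

Suppose that $r<150000$. Since $p>1$ only when $r=1$,

$$(r+1)(9+\ln p)\le1.35\cdot10^6+2\ln p.$$

Recall that $p\le1/(1-\xi)$, and that $p=1$ for $\xi\le1/2$. If $\delta\ge p$, the theorem follows from Lemmas 4.1 and 4.2 and (4). If $\delta<p$, then $G\le2H(p-1)\le2+2\ln p$, and the number in the theorem is negative. Finally, (2) reduces to $c_T(S)=|S|$ when $\alpha=0$. □

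**Remark 1.** We have not optimized $C$, and Theorem 2 is informative only when $H(\delta)/\xi$ is large. For small parameters one can evaluate (6) directly. Let $\xi=1/r$ with $r\ge2$ an integer. For $\delta=1,2,3$, the schedule has value $r$, $4r/3$ and $11r/7$, while $G$ equals $r$, $3r/2$ and $11r/6$.

## 5 Fraction-valued potential functions

Now let $f$ be real-valued. A run of Algorithm 1 determines three parameters, which go back to Wolsey (1982):

$$\lambda_1=\frac{\theta_g}{\theta_1},\qquad \lambda_2=\max_{v,i:\ \Delta_vf(A_i)>0}\frac{f(\{v\})}{\Delta_vf(A_i)},\qquad \lambda_3=\frac{f(V)}{f(V)-f(A_{g-1})}.$$

Shi et al. (2023) obtain the ratio $\frac{1+\ln\lambda_3}{\xi(1-\alpha)}$ in general. For submodular $f$ they obtain $\frac{1+\ln\min_i\lambda_i}{1-\alpha}$, with $v$ in $\lambda_2$ taken from an optimal solution. Without integrality, a short construction matches these bounds exactly.

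**Theorem 3.** *Fix $0<\xi\le1$, $0\le\alpha<1$ and $\lambda>1$. Every $\rho<\frac{1+\ln\lambda}{\xi(1-\alpha)}$ is hard for real-valued instances with DR ratio at least $\xi$, cost curvature at most $\alpha$, and $\lambda_1=\lambda_2=\lambda_3=\lambda$.*

*Proof.* Fix a large integer $g$ and a small $\eta>0$ with $\ln(1/\eta)>2+\ln\lambda$. Split $V$ into $U$ and $Z=\{z_1,\dots,z_g\}$. Put $b=\lceil\eta k\rceil$ and $M=\lceil(k/\xi)\ln(1/\eta)\rceil$, where $k=\Theta(n)$ is the largest integer with $4(k+b)M/b\le|U|$. Choose a uniformly random $(k+b)$-set $T\subseteq U$.

Let $\pi_j=\lambda^{-(j-1)/(g-1)}$ for $1\le j\le g$, and let $\pi_{g+1}=0$. For a set $S$, put $x=(|S\cap T|-b)_+$ and $y=|S\cap U|-x$. Define

$$P(S)=\Big(1-\frac xk\Big)\Big(1-\frac\xi k\Big)^y-\eta,\qquad W(S)=\sum_{z_j\notin S}(\pi_j-\pi_{j+1}),$$

$$f(S)=1-\eta-P(S)_+W(S).$$

The cost is $c(S)=c_T(S\cap U)+\sum_{z_j\in S}c_j$, where $c_j=(1-2\eta)\frac k\xi\big(1-\frac{\pi_{j+1}}{\pi_j}\big)$. Its curvature is at most $\alpha$.

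The decrements of $P$ for elements of $U\setminus T$ are non-increasing. An element of $T$ has decrement $\frac\xi k(1-\frac\xi k)^y$ while $|S\cap T|<b$, and $\frac1k(1-\frac\xi k)^y$ afterwards. So $P$ satisfies (1). The gain in $f$ of an element $v\in U$ is $W\min\{P_+,\nabla_vP\}$, and the gain of $z_j$ is $(\pi_j-\pi_{j+1})P_+$. Hence $f$ is monotone with DR ratio at least $\xi$.

Suppose that Algorithm 1 has chosen $z_1,\dots,z_{j-1}$. Every element of $U$ then has gain per unit cost $\xi\pi_j/k$. For $i\ge j$, the element $z_i$ has gain per unit cost $\frac{1-\eta}{1-2\eta}\cdot\xi\pi_i/k$. The next choice is therefore $z_j$. So the run is $z_1,\dots,z_g$, and all three parameters equal $\pi_1/\pi_g=\lambda$.

Define the reference pair by the same formulas with $T=\varnothing$. By (3), the two pairs agree on a fixed $S$ with probability $1-2^{-\Omega(n)}$. As in Lemma 4.1, when $|S\cap U|>M$ we apply (3) to a fixed $M$-subset of $S\cap U$ and use monotonicity.

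A set feasible for the reference potential contains either all of $Z$ or at least $(1-o(1))M$ elements of $U$. By the choice of $\eta$, for large $n$ its reference cost is at least

$$c(Z)=(1-2\eta)\frac k\xi\Big(1+(g-1)\big(1-\lambda^{-1/(g-1)}\big)\Big).$$

The last factor is at most $1+\ln\lambda$ and tends to this value as $g\to\infty$. The set $T$ is feasible for $f$ and costs $(1-\alpha)k+b$. For large $g$, small $\eta$ and large $n$, the quotient of the two costs exceeds $\rho$. Lemma 3.2 applies. □

## 6 Conclusions and future works

For integer-valued potentials with $\xi\le1/2$, the best ratio attainable with subexponentially many value queries is $\frac1{1-\alpha}\big(\frac{H(\delta)}\xi-O(1)\big)$, with an absolute constant in the error term. For real-valued potentials, the data-dependent greedy guarantees are exactly optimal in the same model.

Three questions remain. The first is the true size of the additive gap for $\delta\ge2$. The second is whether the term $\ln\frac1{1-\xi}$ is needed, since Theorem 2 says nothing at $\xi=1$. The third is whether comparable bounds hold for explicitly represented functions under $\mathrm P\ne\mathrm{NP}$.
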